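\documentclass[12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\BF}{\mathsf{BF}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\Large Dimension bounds for restricted \\ type II maximum likelihood priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Type II maximum likelihood (type II ML) selects a prior by maximizing the marginal likelihood over a class. In normal linear models, Pe\~na and Berger estimated the whole covariance matrix of a null-centered normal prior on $p$ coefficients, subject to a lower bound. They obtained nearly the same Bayes factor as with the data-centered prior behind the Bayesian Information Criterion (BIC). We study how far their class can be reduced before this agreement is lost. Let the covariance range over any subset of affine dimension $d\ge1$, and put $K=\min\{p,p^2/d\}$. For every signal-to-noise ratio $\tau$ and all but a fraction $e^{-p}$ of the directions of the standardized least squares estimate, the two log Bayes factors differ by at least a constant times $K\log(1+\tau/K)/\log(eK)$. Block-diagonal or scalar classes match this bound up to a factor of order $\log(eK)$. In particular, staying within a constant factor of the original agreement requires a dimension of order $p^2$. We also show that every class of priors that is closed under adding normal noise yields a penalized likelihood criterion, up to an error of $1+\log(1+\tau)$.
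\end{abstract}

\section{Introduction}

This article is concerned with how the choice of restriction determines the behavior of a type II maximum likelihood (type II ML) prior on regression coefficients. Given a set $\mathcal W$ of covariance matrices, the procedure assigns the coefficients a normal prior with mean zero and covariance $\sigma^2W$, and reports the Bayes factor $\sup_{W\in\mathcal W}\BF_W$ against the null model.

Our starting point is the work of Pe\~na and Berger (2020), who let $\mathcal W$ consist of all the matrices that dominate the unit-information covariance. Their aim was a procedure intermediate between conventional priors and the Bayesian Information Criterion (BIC; Schwarz, 1978), which essentially corresponds to centering the prior at the least squares estimate (Raftery, 1995). They found instead that estimating the covariance has almost the same effect as estimating the mean, and they offered this as a new justification of BIC. Their estimate differs from the lower bound by a matrix of rank one. One might therefore expect a much smaller linear family of covariance matrices to reproduce the result.

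We show that no such family exists. If $\mathcal W$ has affine dimension $d$ and there are $p$ coefficients, then, for most directions of the estimate, the procedure keeps a signal-dependent penalty for about $\min\{p,p^2/d\}$ of the coefficients. This holds up to a logarithmic factor, whatever the shape of $\mathcal W$, and explicit classes show that the order is right. The prior of Pe\~na and Berger pays that penalty for a single coefficient. To do as well up to a constant factor, a convex class needs a positive fraction of all the $p(p+1)/2$ possible hyperparameters.

A second result explains why the intended compromise did not materialize. If a class allows any of its members to be made more diffuse, it yields a penalized likelihood criterion, with an error essentially no larger than that of their prior. This is true even for priors that are not normal.

Maximized marginal likelihoods are well understood for particular classes, such as $g$-priors (George and Foster, 2000; Liang et al., 2008; Held et al., 2015) and priors with one scale per coordinate (Tipping, 2001; Bayarri et al., 2019). Ober et al.\ (2021) and Lotfi et al.\ (2022) show that rich classes can overfit. In the related problem of learning a kernel, the dimension-based bounds of Srebro and Ben-David (2006) need fewer hyperparameters than observations, which here would mean $d<p$. Cortes et al.\ (2010) allow more, for norm-constrained nonnegative combinations of given kernels. We know of no earlier bound on the marginal likelihood for arbitrary, possibly unbounded, classes with $p\le d\le p(p+1)/2$.

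Our proof borrows an idea from Barak et al.\ (2017), who build on work of Lovett and Rothvo\ss{} on the log rank conjecture: a distribution on low-rank matrices can be reweighted, at a small cost in relative entropy, so that its mean is nearly of low rank. Eldan (2020) makes a related exchange of entropy for variance. We need a version in which the cost is governed by $d$ and the eigenvalues may have very different magnitudes.

We treat normal linear models in Section~\ref{sec:lin}, high-dimensional ANOVA in Section~\ref{sec:anova}, and general classes of priors in Section~\ref{sec:vague}. Section~\ref{sec:conc} concludes. Complete proofs are given in the supplementary material that follows it.

\section{Structured type II ML priors in normal linear models}\label{sec:lin}

\subsection{Derivation of the gap}

Let $Y\sim N_n(X_0\beta_0+X\beta,\sigma^2I_n)$, where $X_0$ has $p_0$ columns, $X$ has $p$ columns, $(X_0,X)$ has full column rank, and $X_0'X=0$. We assume that $\nu=n-p_0>p$ and take $\pi(\beta_0,\sigma^2)\propto1/\sigma^2$. The null model is $\beta=0$. We write $\widehat\beta$ for the least squares estimate, $\mathsf{SSE}$ for the residual sum of squares, $S=(X'X)^{1/2}$, $\mathsf{SSR}=\|S\widehat\beta\|^2$, and $R^2=\mathsf{SSR}/(\mathsf{SSR}+\mathsf{SSE})$.

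Fix $g\ge0$ and consider priors $\beta\mid\sigma^2\sim N_p(0,\sigma^2W)$ with $W\succeq g(X'X)^{-1}$. The unit-information bound is $g=n$. Any such matrix has the form
$$
W=S^{-1}[gI+(1+g)A]S^{-1},\qquad A\succeq0,
$$
so a restriction is a nonempty set $\mathcal A$ of positive semidefinite matrices. It may depend on the design, but not on $Y$. Its \emph{dimension} is that of its affine hull, and is the same whether we work with $W$ or with $A$. For a convex restriction, such as a variance components model with upper or lower bounds, this is the number of free hyperparameters.

Define the signal-to-noise ratio and the direction of the estimate by
$$
\tau=\frac{\nu R^2}{(1+g)(1-R^2)},\qquad v=\frac{S\widehat\beta}{\|S\widehat\beta\|}.
$$
In this notation, the usual conjugate formula (Pe\~na and Berger, 2020, Section 2.1) reads
$$
\BF_W=\BF_*\,\det(I+A)^{-1/2}\left[1+\frac{\tau}{\nu}\,v'(I+A)^{-1}v\right]^{-\nu/2},
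$$
where $\BF_*=(1+g)^{-p/2}(1-R^2)^{-\nu/2}$ is the Bayes factor of the $g$-prior recentered at $\widehat\beta$. For $g=n$, this is the prior that Raftery (1995) associates with BIC, whose own Bayes factor is $n^{-p/2}(1-R^2)^{-n/2}$. We measure the distance from BIC by the \emph{gap}
\begin{equation}\label{eq:gap}
G_{\mathcal A}(\tau,v)=2\log\frac{\BF_*}{\sup_W\BF_W}
=\inf_{A\in\mathcal A}\left\{\log\det(I+A)+\nu\log\left[1+\frac{\tau}{\nu}\,v'(I+A)^{-1}v\right]\right\}.
\end{equation}
All our results also hold when $\sigma^2$ is known. In that case, $\tau=\mathsf{SSR}/[(1+g)\sigma^2]$, $\BF_*=(1+g)^{-p/2}\exp[\mathsf{SSR}/(2\sigma^2)]$, and we set $\nu=\infty$, reading $\nu\log(1+x/\nu)$ as $x$.

Pe\~na and Berger allow every $A\succeq0$. If $s$ is the largest eigenvalue of $A$, replacing $A$ by $svv'$ does not increase either term in (\ref{eq:gap}). Their gap is therefore
$$
G_{\mathsf{ML}}(\tau)=\min_{s\ge0}\left\{\log(1+s)+\nu\log\left[1+\frac{\tau}{\nu(1+s)}\right]\right\}.
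$$
This expression is nondecreasing in $\nu$. Evaluating it at $\nu=1$ and $\nu=\infty$ gives
\begin{equation}\label{eq:ml}
\log(1+\tau)\le G_{\mathsf{ML}}(\tau)\le\varphi(\tau)\le2\log(1+\tau),
\end{equation}
where $\varphi(\tau)=\tau$ for $\tau\le1$ and $\varphi(\tau)=1+\log\tau$ otherwise. The bounds do not involve $p$, and this is the sense in which their procedure is close to BIC.

\subsection{Dimension and distance from BIC}

Two examples suggest what to expect from smaller classes.

\begin{example}\label{ex:block}
(Independent blocks) Partition the coordinates into $m$ blocks, and let $\mathcal A$ consist of all block-diagonal $A\succeq0$. Let $v_{(1)},\dots,v_{(m)}$ be the corresponding parts of $v$. Using $\nu\log(1+x/\nu)\le x$ and optimizing each block separately, we find
\begin{equation}\label{eq:block}
G_{\mathcal A}(\tau,v)\le\sum_{i=1}^m\varphi(\tau\|v_{(i)}\|^2)\le2m\log(1+\tau/m).
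\end{equation}
The first inequality is an equality when $\sigma^2$ is known, so the Bayes factor then has a closed form. With equal blocks, the dimension is $p(p+m)/(2m)$.
\end{example}

\begin{example}\label{ex:turan}
(Prescribed zeros) Suppose that only $d-p$ specified entries of $A$ above the diagonal may be nonzero. By Tur\'an's theorem, a graph with $p$ vertices and $d-p$ edges has an independent set of size at least $p^2/(2d-p)$. Hence there is a set $J$ of at least that many coordinates on which every $A\in\mathcal A$ is diagonal. Taking Schur complements,
$$
\det(I+A)\ge\prod_{i\in J}(1+A_{ii}),\qquad v'(I+A)^{-1}v\ge\sum_{i\in J}\frac{v_i^2}{1+A_{ii}}.
$$
Since $\nu\ge|J|$, concavity gives $\nu\log(1+\sum_{i\in J}x_i/\nu)\ge\sum_{i\in J}\log(1+x_i)$ for $x_i\ge0$. Thus $G_{\mathcal A}(\tau,v)\ge\sum_{i\in J}\log(1+\tau v_i^2)$ and, for almost every $v$,
$$
\liminf_{\tau\to\infty}\frac{G_{\mathcal A}(\tau,v)}{\log\tau}\ge\frac{p^2}{2d-p}.
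$$
Equal blocks attain this bound.
\end{example}

The argument in Example~\ref{ex:turan} depends entirely on coordinates. It says nothing about a general linear family, whose members need not commute or have any zeros in common. Our main result is that, up to a logarithm, no such family does better. For $1\le d\le p(p+1)/2$, let
$$
K=\min\left\{p,\frac{p^2}{d}\right\},\qquad
\kappa=\min\left\{p,\frac{p^2/d}{\log(ep^2/d)}\right\},
$$
so that $1\le K/\log(eK)\le\kappa\le K$.

\begin{proposition}\label{prop:main}
There is an absolute constant $c>0$ such that the following statements hold.
\begin{enumerate}
\item[(a)] For every restriction $\mathcal A$ of dimension at most $d$, there is a set $V$ of unit vectors, of uniform probability at least $1-e^{-p}$, such that
$$
G_{\mathcal A}(\tau,v)\ge c\,\kappa\log(1+\tau/\kappa)\qquad\text{for all }v\in V\text{ and }\tau\ge0.
$$
\item[(b)] There is a convex restriction $\mathcal A$ of dimension at most $d$ such that
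$$
G_{\mathcal A}(\tau,v)\le8K\log(1+\tau/K)\qquad\text{for all }v\text{ and }\tau\ge0.
$$
\end{enumerate}
\end{proposition}

The direction $v$ is uniformly distributed under the null model, and also when $\beta$ is drawn from a mixture of $g$-priors such as the Zellner-Siow prior. Some directions have to be excluded, because the one-dimensional class $\{sv_0v_0':s\ge0\}$ has gap $G_{\mathsf{ML}}$ at $v_0$. The value of $c$ that we obtain is very small, so part (a) should be read as a statement about orders of magnitude.

The logarithmic factor between (a) and (b) involves $K$ rather than $p$. Consequently, nothing is lost in the regime (\ref{eq:ml}).

\begin{proposition}\label{prop:square}
Let $B\ge1$, $T=2B/c$, and $p\ge T$. Suppose that a restriction of dimension $d\ge1$ satisfies $G_{\mathcal A}(\tau,v)\le B\log(1+\tau)$ for a single $\tau\ge T^2$ and all $v$ in a set of probability greater than $e^{-p}$. Then $d>p^2/(4T^2)$.
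\end{proposition}

It matters here that $d$ is the affine dimension. The curved family $\{uu':u\in\mathbb R^p\}$ has only $p$ parameters and has gap $G_{\mathsf{ML}}$, but it spans all the symmetric matrices. An argument that only counts parameters could not prove either proposition.

Both results rest on a matrix inequality that limits how much fit can be obtained for a given determinant.

\begin{proposition}\label{prop:det}
Let $\mathcal A$ be a set of positive semidefinite $p\times p$ matrices of dimension at most $d$, and let $v$ be uniform on the unit sphere. With probability at least $1-e^{-p}$,
$$
v'(I+A)^{-1}v\ge c_0\det(I+A)^{-C_0/\kappa}\qquad\text{simultaneously for all }A\in\mathcal A,
$$
where $c_0=e^{-40}$ and $C_0=96000$.
\end{proposition}

Without a restriction, the exponent of the determinant cannot be improved from $-1$, as $A=svv'$ shows. The idea of the proof is as follows. Suppose that many directions are fitted well by matrices of small determinant. We reweight these matrices until their variance is small along every direction of the affine hull. Since there are only $d$ such directions and each matrix has few large eigenvalues, their mean is then small on a subspace of dimension at least $p/2$. On that subspace, the ellipsoids of the typical matrices have little volume in total, so they cannot fit many directions after all.

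\section{High-dimensional ANOVA}\label{sec:anova}

The gap can decide whether model selection is consistent. Consider the problem of Stone (1979), with independent observations $y_{ij}\sim N_1(\mu_i,1)$ in $p$ groups of fixed size $r\ge2$, null model $\mu=0$, and $p\to\infty$. Pe\~na and Berger use the restriction $W\succeq I_p$, which is $g=r$. They show that their Bayes factor is consistent under the alternative when $\lim\|\mu\|^2/p$ exceeds
$$
\omega_0=[\log(1+r)-1]/r.
$$
This improves on the threshold of the fixed prior $N_p(0,I_p)$. Up to a logarithmic factor, the improvement requires $p$ hyperparameters.

\begin{proposition}\label{prop:anova}
Let the $\mu_i$ be independent $N_1(0,\omega)$, and let $\BF$ be the type II ML Bayes factor over a subset of $\{W\succeq I_p\}$. The following limits hold in probability.
\begin{enumerate}
\item[(a)] For the restriction in Example~\ref{ex:block} with $m=o(p)$ blocks, $\BF\to\infty$ if $\omega>\omega_0$ and $\BF\to0$ if $0\le\omega<\omega_0$.
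\item[(b)] For any restrictions of dimension at most $p/[2\log(ep)]$, we have $\BF\to0$ whenever $\omega<\omega_0+(c/r)\log[1+1/(1+r)]$.
\end{enumerate}
\end{proposition}

In part (a), the ratio $d/p$ may grow arbitrarily slowly. Thus, the consistency threshold of Pe\~na and Berger can be kept with far fewer hyperparameters than are needed to keep their Bayes factor.

\section{Restrictions that only impose vagueness}\label{sec:vague}

Another way to look for a compromise is to keep a one-sided restriction and change the shape of the priors. Suppose that, given $\beta_0$ and $\sigma^2$,
$$
S\beta/\sigma=\sqrt g\,\xi+\sqrt{1+g}\,\zeta,
$$
where $\xi\sim N_p(0,I)$ and $\zeta\sim\pi$ are independent. The choice $\pi=N_p(0,A)$ gives the priors in Section~\ref{sec:lin}, while $g=0$ allows any proper prior on $\beta/\sigma$. We say that a nonempty class $\Gamma$ of distributions $\pi$ is \emph{closed under adding normal noise} if $\pi\in\Gamma$ implies $\pi*N_p(0,uu')\in\Gamma$ for every $u\in\mathbb R^p$. Let $G_\Gamma(\tau,v)=2\log(\BF_*/\sup_{\pi\in\Gamma}\BF_\pi)$, and let $G_\Gamma(0)$ be its value at $\tau=0$, which does not depend on $Y$.

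\begin{proposition}\label{prop:vague}
If $\Gamma$ is closed under adding normal noise, then, for all $\tau$ and $v$,
$$
|G_\Gamma(\tau,v)-G_\Gamma(0)|\le1+\log(1+\tau).
$$
If, in addition, every $\pi\in\Gamma$ is symmetric about zero, then $G_\Gamma(\tau,v)-G_\Gamma(0)\le G_{\mathsf{ML}}(\tau)$.
\end{proposition}

In other words, twice the log Bayes factor is $-\nu\log(1-R^2)$ minus the fixed penalty $p\log(1+g)+G_\Gamma(0)$, up to an error whose bound is free of $p$. The prior of Pe\~na and Berger attains the second bound exactly and, by (\ref{eq:ml}), the first to within 1. Heavy tails or other lower bounds can change the fixed penalty, but they cannot take the procedure appreciably further from an information criterion. The proof uses the calculation behind the Harnack inequality for the heat equation (see Li and Yau, 1986), applied in one direction only.

\section{Conclusions}\label{sec:conc}

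The agreement between restricted type II ML and BIC is close to extremal in two respects. Among classes closed under adding normal noise, none departs appreciably further from a penalized likelihood. Among null-centered normal classes, none of dimension $o(p^2)$ comes comparably close to BIC for typical directions and all signal strengths.

A compromise therefore has to restrict the ways in which the prior may be spread out. Linear restrictions of dimension well below $p^2$ do so automatically, and block-diagonal classes give a simple scale of intermediate procedures. We have not determined whether the factor $\log(eK)$ between the two parts of Proposition~\ref{prop:main} is necessary. Example~\ref{ex:turan} shows that it is absent for prescribed zeros as $\tau\to\infty$.

\section*{Supplementary material}

We first prove two lemmas, and then the propositions. The Frobenius norm is denoted by $\|\cdot\|_2$. For $L\ge1$ and $x\ge0$, put
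$$
\ell(x)=1+\frac{\log(1+x)}{L},\qquad\psi(x)=L\log\ell(x),\qquad w(x)=\frac{1}{(1+x)\sqrt{\ell(x)}}.
$$
Since $\psi'(x)=1/[(1+x)\ell(x)]$, the function $\psi$ is nonnegative, increasing, and concave. Scalar functions act on symmetric matrices through their eigenvalues.

\subsection*{A reweighting lemma}

\begin{lemma}\label{lem:rew}
Let $M_1,\dots,M_J\succeq0$ have their pairwise differences in a linear space $\mathcal L$ of symmetric matrices of dimension at most $d$. Let $(\pi_a)$ be a positive probability vector and let $\lambda>0$. There is a probability vector $(q_a)$ such that
$$
\sum_aq_a\log\frac{q_a}{\pi_a}\le\frac1\lambda\tr\psi\Big(\sum_a\pi_aM_a\Big),
\qquad
\sum_aq_a\|M_a-\bar M\|_N^2\le\lambda d,
$$
where $\bar M=\sum_aq_aM_a$, $N=w(\bar M)$, and $\|D\|_N^2=\tr(NDND)$.
\end{lemma}

\noindent\emph{Proof.} Let $q$ minimize
$$
\Phi(q)=\sum_aq_a\log\frac{q_a}{\pi_a}+\frac1\lambda\tr\psi\Big(\sum_aq_aM_a\Big)
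$$
over the simplex. The first claim follows from $\Phi(q)\le\Phi(\pi)$ and $\psi\ge0$. All the $q_a$ are positive, because the second term of $\Phi$ is smooth and $x\log x$ has slope $-\infty$ at zero.

Work in an orthonormal eigenbasis of $\bar M$, with eigenvalues $x_i$. The Daleckii-Krein formula (Bhatia, 1997, Theorem V.3.3), applied to $\psi'$, gives
$$
\frac{\mathrm d^2}{\mathrm dt^2}\tr\psi(\bar M+t\Delta)\Big|_{t=0}=\sum_{i,j}\frac{\psi'(x_i)-\psi'(x_j)}{x_i-x_j}\,\Delta_{ij}^2
$$
for symmetric $\Delta$, where the quotient means $\psi''(x_i)$ if $x_i=x_j$. For $x>y\ge0$,
$$
(1+x)\ell(x)-(1+y)\ell(y)\ge(x-y)\ell(x)\ge(x-y)\sqrt{\ell(x)\ell(y)}.
$$
Each quotient is therefore at most $-w(x_i)w(x_j)$, and the second derivative is at most $-\|\Delta\|_N^2$.

Let $\langle\cdot,\cdot\rangle_N$ be the inner product associated with $\|\cdot\|_N$. Take $U\in\mathcal L$ with $\|U\|_N=1$, and set
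$$
f_a=\langle U,M_a-\bar M\rangle_N,\qquad\gamma=\sum_aq_af_a^2,\qquad\Delta=\sum_aq_af_aM_a.
$$
Then $\sum_aq_af_a=0$ and $\gamma=\langle U,\Delta\rangle_N\le\|\Delta\|_N$. The path $q_a(1+tf_a)$ stays in the simplex for small $|t|$, so the second derivative of $\Phi$ along it is nonnegative at $t=0$. Hence
$$
0\le\gamma-\|\Delta\|_N^2/\lambda\le\gamma-\gamma^2/\lambda,
$$
and $\gamma\le\lambda$. Summing over an orthonormal basis of $\mathcal L$ proves the second claim. \hfill$\square$

\subsection*{A probability bound}

\begin{lemma}\label{lem:prob}
Let $\mathcal A$ be a restriction of dimension at most $d$, and let $k>0$ satisfy
\begin{equation}\label{eq:k}
128k\,[\,p+16d\log(k+2)\,]\le p^2.
\end{equation}
Let $P$ be the $N_p(0,I)$ distribution. For $L\ge1$ and $\delta>0$, the set
$$
E=\{z:\ z'(I+A)^{-1}z<\delta p\text{ for some }A\in\mathcal A\text{ with }\log\det(I+A)\le kL\}
$$
satisfies $P(E)\le2\,(4e\,\delta\,e^{3L/2})^{p/8}$.
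\end{lemma}

\noindent\emph{Proof.} Put $s=e^L-1$, $\eta=8k/p$, and $\lambda=16\log(k+2)$. Then
\begin{equation}\label{eq:par}
s\ge L\ge1,\qquad\lambda\ge2,\qquad k(p+\lambda d)\le p^2/128,\qquad\eta\le1/16.
\end{equation}
We may assume that $4es\delta\le1$, since the bound is trivial otherwise.

The set $E$ is a union of open ellipsoids, and hence a union of countably many of them. By continuity of $P$ from below, it suffices to treat a nonempty finite union. Up to a null set, partition it into sets $E_1,\dots,E_J$ of positive probability, with $E_a$ contained in the ellipsoid of a matrix $A_a$. Let $\pi_a=P(E_a)/P(E)$ and $M_a=A_a/(s\eta)$. Let $\mathcal L$ be the span of the differences of the $M_a$, and take $q$, $\bar M$, and $N$ from Lemma~\ref{lem:rew}.

\medskip
\noindent\emph{Step 1: the cost of reweighting.} We have $\tr A_a\le\det(I+A_a)-1\le kLe^{kL}$, so $\tr M_a/p\le e^{kL}$. Because $\psi$ is concave and increasing,
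$$
\tr\psi\Big(\sum_a\pi_aM_a\Big)\le p\,\psi(e^{kL})\le pL\log(k+2).
$$
The distribution $Q=\sum_aq_aP(\,\cdot\mid E_a)$ thus has Kullback-Leibler divergence
\begin{equation}\label{eq:kl}
\mathrm{KL}(Q\,\|\,P)=\sum_aq_a\log\frac{q_a}{P(E_a)}\le\frac{pL}{16}-\log P(E).
\end{equation}

\noindent\emph{Step 2: the mean is small on half of the space.} Fix $a$, and let $\alpha_j$ and $u_j$ be the eigenvalues and orthonormal eigenvectors of $A_a/s=\eta M_a$. Then $\sum_j\log(1+s\alpha_j)\le kL$. By concavity, $\log(1+s\alpha)\ge L\min\{\alpha,1\}$. For $\alpha>1$, we also have $\log(1+s\alpha)\ge\max\{L,\log(1+\alpha)\}\ge L\ell(\alpha)/2$. Therefore,
\begin{equation}\label{eq:eig}
\sum_j\min\{\alpha_j,1\}\le k,\qquad\sum_{j:\,\alpha_j>1}\ell(\alpha_j)\le2k.
\end{equation}
Considering $x\ge\alpha$ and $x<\alpha$ separately shows that $\alpha/(1+x)\le1+\sqrt{\ell(\alpha)}\,\alpha\,w(x)$ for all $x\ge0$. It follows that
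$$
\alpha_j\,u_j'(I+\bar M)^{-1}u_j\le
\begin{cases}
\alpha_j&\text{if }\alpha_j\le1,\\
1+\sqrt{\ell(\alpha_j)}\;\alpha_j\,u_j'Nu_j&\text{if }\alpha_j>1.
\end{cases}
$$
In the basis $(u_j)$, the numbers $(\alpha_j/\eta)\,u_j'Nu_j$ are the diagonal entries of $M_a^{1/2}NM_a^{1/2}$, whose Frobenius norm is $\|M_a\|_N$. Dividing by $\eta$, summing over $j$, and using (\ref{eq:eig}) with the Cauchy-Schwarz inequality, we obtain
$$
\tr[M_a(I+\bar M)^{-1}]\le k/\eta+\sqrt{2k}\,\|M_a\|_N.
$$
Since $xw(x)\le1$, Lemma~\ref{lem:rew} gives $\sum_aq_a\|M_a\|_N^2\le\lambda d+\|\bar M\|_N^2\le\lambda d+p$. Averaging over $a$ and using (\ref{eq:par}),
$$
\tr[\bar M(I+\bar M)^{-1}]\le p/8+\sqrt{2k(\lambda d+p)}\le p/4.
$$
Hence $\bar M$ has at most $p/2$ eigenvalues greater than 1. Let $F$ be the span of its remaining eigenvectors, and let $f=\dim F\ge p/2$.

\medskip
\noindent\emph{Step 3: the typical ellipsoids have little volume on $F$.} Write $D_F$ for the compression of a matrix $D$ to $F$, and $z_F$ for the orthogonal projection of a vector $z$ onto $F$. For $x\le1$ we have $w(x)^2\ge1/8$, so $\|D_F\|_2^2\le8\|D\|_N^2$. By Lemma~\ref{lem:rew} and Markov's inequality, the set
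$$
\mathcal G=\{a:\ \|(M_a-\bar M)_F\|_2^2\le16\lambda d\}
$$
has $q$-probability at least $1/2$. Let $\mathcal C\subset F$ be the convex hull of
$$
\bigcup_{a\in\mathcal G}\{z_F:\ z'(I+\eta M_a)^{-1}z\le1\}.
$$
For $x\in F$, its support function $h(x)=\max_{y\in\mathcal C}x'y$ satisfies
$$
h(x)^2=\max_{a\in\mathcal G}x'(I+\eta M_a)x\le(1+\eta)\|x\|^2+4\eta\sqrt{\lambda d}\;\|\Pi(xx')\|_2,
$$
where $\Pi$ is the Frobenius projection onto $\{D_F:D\in\mathcal L\}$. Let $(U_i)$ be an orthonormal basis of this space, which has at most $d$ elements. If $\xi$ is standard normal on $F$, Bessel's inequality gives
$$
\E\|\Pi(\xi\xi')\|_2^2=\sum_i[\,2+(\tr U_i)^2\,]\le2d+f\le\lambda d+p.
$$
By (\ref{eq:par}),
$$
\E\,h(\xi)^2\le(1+\eta)f+4\eta(\lambda d+p)\le\tfrac{17}{16}f+\tfrac14p\le2f.
$$
The average of $h$ over the unit sphere of $F$ is thus at most $\sqrt2$. Urysohn's inequality (Pisier, 1989, Chapter 1) states that the volume of a convex body is at most that of the ball whose radius is this average. The unit ball has volume at most $(2\pi e/f)^{f/2}$, so $\mathrm{vol}(\mathcal C)\le(4\pi e/f)^{f/2}$.

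\medskip
\noindent\emph{Step 4: comparison of $P$ and $Q$.} Let $H=\{z:z_F\in\sqrt{s\delta p}\;\mathcal C\}$. Under $P$, the density of $z_F$ is at most $(2\pi)^{-f/2}$, so
$$
P(H)\le(2es\delta p/f)^{f/2}\le(4es\delta)^{p/4}.
$$
On the other hand, $s\ge1$ implies $(I+\eta M_a)^{-1}\preceq s(I+A_a)^{-1}$. Thus $E_a\subset H$ for all $a\in\mathcal G$, and $Q(H)\ge1/2$. Applying the data processing inequality to the indicator of $H$,
$$
\mathrm{KL}(Q\,\|\,P)\ge Q(H)\log\frac1{P(H)}-\log2\ge-\frac p8\log(4es\delta)-\log2.
$$
Combining this with (\ref{eq:kl}) and $s\le e^L$ completes the proof. \hfill$\square$

\subsection*{Proof of Proposition~\ref{prop:det}}

Take $k=\kappa/2400$. We have $1\le\kappa\le p$, $\kappa\log(e\kappa)\le p^2/d$, and $\log(k+2)\le\log(3\kappa)\le1.1\log(e\kappa)$. The left side of (\ref{eq:k}) is therefore at most $128(1+17.6)p^2/2400<p^2$.

For $j=1,2,\dots$, let $B_j$ be the set of unit vectors $v$ such that $v'(I+A)^{-1}v<e^{-40j}$ for some $A\in\mathcal A$ with $\log\det(I+A)\le kj$. Write $v=Z/\|Z\|$ with $Z\sim N_p(0,I)$. The event $\|Z\|^2\le2p$ is independent of $v$ and has probability at least $1/2$. Lemma~\ref{lem:prob}, with $L=j$ and $\delta=2e^{-40j}$, gives
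$$
\mathbb P(v\in B_j)\le4\,(8e\cdot e^{-38.5j})^{p/8}\le4e^{-4jp}.
$$
These bounds add up to less than $e^{-p}$. Suppose that $v$ lies in none of the $B_j$. Given $A\in\mathcal A$, put $t=\log\det(I+A)$ and $j=\lfloor t/k\rfloor+1$. Then
$$
v'(I+A)^{-1}v\ge e^{-40j}\ge e^{-40}e^{-40t/k}=c_0\det(I+A)^{-C_0/\kappa}.\eqno\square
$$

\subsection*{Proof of Proposition~\ref{prop:main}}

We use the fact that $x\log(1+y/x)$ is nondecreasing in $x>0$ for every $y\ge0$.

(a) Let $V$ be the set of directions in Proposition~\ref{prop:det}, and let $\theta=\kappa/C_0\le\nu$. For $v\in V$ and $t=\log\det(I+A)\ge0$, the expression in braces in (\ref{eq:gap}) is at least
$$
t+\theta\log\left(1+\frac{c_0\tau e^{-t/\theta}}{\theta}\right)
=\theta\log\left(e^{t/\theta}+\frac{c_0\tau}{\theta}\right)
\ge\theta\log\left(1+\frac{c_0\tau}{\kappa}\right)
\ge c_0\theta\log\left(1+\frac\tau\kappa\right).
$$
The claim follows with $c=c_0/C_0$.

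(b) If $d<p$, then $K=p$. The one-dimensional class $\{sI:s\ge0\}$ has gap at most $p\,\varphi(\tau/p)\le2p\log(1+\tau/p)$.

If $d\ge p$, let $b=\lfloor d/p\rfloor$, so that $d/(2p)\le b\le p$. Use Example~\ref{ex:block} with $m=\lceil p/b\rceil$ blocks of size at most $b$. The dimension is at most $pb\le d$, and $m\le2p/b\le4K$. By (\ref{eq:block}), the gap is at most $8K\log[1+\tau/(4K)]$. \hfill$\square$

\subsection*{Proof of Proposition~\ref{prop:square}}

Some $v\in V$ satisfies the assumed upper bound. If $\kappa\ge T$, Proposition~\ref{prop:main} and $\tau\ge T^2$ would give
$$
G_{\mathcal A}(\tau,v)\ge cT\log(1+\tau/T)=B\log[(1+\tau/T)^2]>B\log(1+\tau).
$$
Hence $\kappa<T\le p$. With $x=p^2/d$, it follows that $T>\kappa=x/\log(ex)\ge\sqrt x/2$. \hfill$\square$

\subsection*{Proof of Proposition~\ref{prop:anova}}

Here $2\log\BF=\mathsf{SSR}-p\log(1+r)-G_{\mathcal A}(\tau,v)$ and $\tau=\mathsf{SSR}/(1+r)$. The direction $v$ is uniform, and $\mathsf{SSR}/p\to1+r\omega$ in probability. Therefore,
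$$
\frac2p\log\BF=r(\omega-\omega_0)-\frac{G_{\mathcal A}(\tau,v)}{p}+o_P(1).
$$
In case (a), (\ref{eq:block}) gives $0\le G_{\mathcal A}\le2m\log(1+\tau/m)=o_P(p)$.

In case (b), take $d=\lfloor p/[2\log(ep)]\rfloor$, which is positive for large $p$. The function $x/\log(ex)$ is increasing on $[1,\infty)$ and is at least $p$ at $x=2p\log(ep)$, so $\kappa=p$. By Proposition~\ref{prop:main}, with probability tending to one,
$$
G_{\mathcal A}/p\ge c\log(1+\tau/p).
$$
The limit in probability of the right side is at least $c\log[1+1/(1+r)]$. \hfill$\square$

\subsection*{Proof of Proposition~\ref{prop:vague}}

Define $\Lambda_\pi(x)=\int\exp(-\|x-\zeta\|^2/2)\,\pi(\mathrm d\zeta)$. After integrating out $\beta_0$, $\xi$, and $\zeta$, the likelihood is
$$
(1+g)^{-p/2}\,\sigma^{-\nu}\exp\left(-\frac{\mathsf{SSE}}{2\sigma^2}\right)\Lambda_\pi\left(\frac{S\widehat\beta}{\sigma\sqrt{1+g}}\right),
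$$
up to a constant. With the same constant, the likelihood of the null model is $\sigma^{-\nu}\exp[-(\mathsf{SSE}+\mathsf{SSR})/(2\sigma^2)]$. Integrating both against $\mathrm d\sigma^2/\sigma^2$ gives
$$
\BF_\pi=\BF_*\,\E\,\Lambda_\pi(\rho\sqrt\tau\,v),\qquad\nu\rho^2\sim\chi^2_\nu,\quad\rho>0.
$$
For known $\sigma^2$, the same formula holds with $\rho=1$. In both cases $\E\rho^2=1$, and $\Lambda_0=\sup_{\pi\in\Gamma}\Lambda_\pi(0)$ equals $\exp[-G_\Gamma(0)/2]$. We may assume that $\tau>0$.

For $\pi\in\Gamma$ and $s>0$, let $\pi_s=\pi*N_p(0,svv')\in\Gamma$. Writing $y=v'(x-\zeta)$, a one-dimensional normal integral yields
\begin{equation}\label{eq:conv}
\Lambda_{\pi_s}(x+tv)=\frac1{\sqrt{1+s}}\int\exp\left\{-\frac{\|x-\zeta\|^2}2+\frac{y^2}2-\frac{(y+t)^2}{2(1+s)}\right\}\pi(\mathrm d\zeta).
\end{equation}
Since $(y+t)^2\le(1+s)(y^2+t^2/s)$,
\begin{equation}\label{eq:har}
\Lambda_{\pi_s}(x+tv)\ge(1+s)^{-1/2}e^{-t^2/(2s)}\Lambda_\pi(x).
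\end{equation}

First take $x=0$, $t=\rho\sqrt\tau$, and $s=\tau$ in (\ref{eq:har}). By Jensen's inequality,
$$
\E\,\Lambda_{\pi_\tau}(\rho\sqrt\tau\,v)\ge[e(1+\tau)]^{-1/2}\Lambda_\pi(0).
$$
Next take $x=\rho\sqrt\tau\,v$, $t=-\rho\sqrt\tau$, and $s=t^2$. This gives $\Lambda_\pi(\rho\sqrt\tau\,v)\le[e(1+\rho^2\tau)]^{1/2}\Lambda_0$, and so
$$
\E\,\Lambda_\pi(\rho\sqrt\tau\,v)\le[e(1+\tau)]^{1/2}\Lambda_0.
$$
Taking suprema over $\pi$ in these two bounds proves the first claim.

If $\pi$ is symmetric, set $x=0$ in (\ref{eq:conv}) and average the integrand over $\pm\zeta$. Because $\exp\{sy^2/[2(1+s)]\}\cosh[yt/(1+s)]\ge1$,
$$
\Lambda_{\pi_s}(tv)\ge(1+s)^{-1/2}e^{-t^2/[2(1+s)]}\Lambda_\pi(0).
$$
With $t=\rho\sqrt\tau$, the expectation of the right side is
$$
(1+s)^{-1/2}\left[1+\frac{\tau}{\nu(1+s)}\right]^{-\nu/2}\Lambda_\pi(0).
$$
Taking suprema over $s$ and $\pi$ proves the second claim. \hfill$\square$

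\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Barak, B., Kothari, P. K., and Steurer, D. (2017). Quantum entanglement, sum of squares, and the log rank conjecture. \emph{Proceedings of STOC}. arXiv:1701.06321.

Bayarri, M. J., Berger, J. O., Jang, W., Ray, S., Pericchi, L. R., and Visser, I. (2019). Prior-based Bayesian information criterion. \emph{Statistical Theory and Related Fields} 3, 2--13.

Bhatia, R. (1997). \emph{Matrix Analysis}. Springer.

Cortes, C., Mohri, M., and Rostamizadeh, A. (2010). Generalization bounds for learning kernels. \emph{Proceedings of ICML}.

Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probability Theory and Related Fields} 176, 737--755.

George, E. I. and Foster, D. P. (2000). Calibration and empirical Bayes variable selection. \emph{Biometrika} 87, 731--747.

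Held, L., Saban\'es Bov\'e, D., and Gravestock, I. (2015). Approximate Bayesian model selection with the deviance statistic. \emph{Statistical Science} 30, 242--257.

Li, P. and Yau, S.-T. (1986). On the parabolic kernel of the Schr\"odinger operator. \emph{Acta Mathematica} 156, 153--201.

Liang, F., Paulo, R., Molina, G., Clyde, M. A., and Berger, J. O. (2008). Mixtures of $g$ priors for Bayesian variable selection. \emph{Journal of the American Statistical Association} 103, 410--423.

Lotfi, S., Izmailov, P., Benton, G., Goldblum, M., and Wilson, A. G. (2022). Bayesian model selection, the marginal likelihood, and generalization. \emph{Proceedings of ICML}. arXiv:2202.11678.

Ober, S. W., Rasmussen, C. E., and van der Wilk, M. (2021). The promises and pitfalls of deep kernel learning. \emph{Proceedings of UAI}.

Pe\~na, V. and Berger, J. O. (2020). Restricted type II maximum likelihood priors on regression coefficients. \emph{Bayesian Analysis} 15, 1281--1297. arXiv:1711.08072.

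Pisier, G. (1989). \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press.

Raftery, A. E. (1995). Bayesian model selection in social research. \emph{Sociological Methodology} 25, 111--163.

Schwarz, G. (1978). Estimating the dimension of a model. \emph{Annals of Statistics} 6, 461--464.

Srebro, N. and Ben-David, S. (2006). Learning bounds for support vector machines with learned kernels. \emph{Proceedings of COLT}.

Stone, M. (1979). Comments on model selection criteria of Akaike and Schwarz. \emph{Journal of the Royal Statistical Society, Series B} 41, 276--278.

Tipping, M. E. (2001). Sparse Bayesian learning and the relevance vector machine. \emph{Journal of Machine Learning Research} 1, 211--244.

\endgroup
\end{document}
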